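# Exact thresholds for adaptive tropical group testing without ties

Claude

*Autonomous unpublished manuscript*

## Abstract

In tropical group testing each defective item has a level, and a test reports the lowest level in its pool. We ask how many adaptive tests are needed when no two defective items share a level. Tests are noiseless and use no delays. If each of $N$ items is independently defective with fixed probability $p\in(0,1)$, with continuous levels, we show that the optimal expected number of tests for zero-error recovery is $(2p-p^2)N+O(N^{2/3})$. Thus, for large $N$, pooling beats individual testing at every such prevalence, which is false in classical group testing. The lower bound $(2p-p^2)N$ also holds for finitely many levels, and is approached as ties become rare. For $K$ defectives with distinct levels in uniformly random positions, we prove sharp small-error thresholds with strong converses. The threshold is $2K-K^2/N$ when $K/N\to p\in(0,1)$, and $\lceil 1/\alpha\rceil K$ when $K=N^{\alpha+o(1)}$ with $\alpha\in(0,1)$ and $1/\alpha$ not an integer.

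## 1 Introduction

### 1.1 Tropical group testing and ties

Group testing, which goes back to Dorfman [5], seeks the defective members of a population by testing pools of items. A classical test says only whether its pool contains a defective. In the tropical model of Wang, Gabrys and Vardy [15], each defective has a numerical level, such as the cycle threshold value of a PCR sample, and a test returns the lowest level present. The aim is to recover the level of every item.

Paligadu, Johnson and Aldridge [11] studied this model with $d$ possible levels and without delays, so that all samples enter a test together. They asked which distributions of the defectives among the levels make the problem easiest or hardest [11, Section 5.3]. Their error bound for the COMP algorithm is smallest when all defectives share a level, and largest when every defective has a level of its own.

We study the second extreme. It arises whenever levels are real numbers read to full precision, as with the bottleneck bandwidths discussed in [11]. Distinct levels act as names, since two tests with the same finite outcome must contain the same item. However, a test does not say which of its items bears the name, and strong items still conceal weak ones. Our question is exactly what this information is worth to an adaptive tester.

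### 1.2 Earlier work

Classical adaptive testing needs about $\log_2\binom NK$ tests when $K=o(N)$ [3, 7]. At constant prevalence $p$, Ungar [14] proved that individual testing minimises the expected number of tests for $p\ge(3-\sqrt5)/2$. See [1, 2] for bounds at smaller $p$.

The closest adaptive results for the tropical model are in [15, Theorems 40 and 41]. They find $K$ defectives with $3K+1$ tests using unbounded delays, or about $4K\log_\ell N$ tests using delays of at most $\ell$ cycles. Unlike ours, these are worst-case guarantees which allow ties. The idea of identifying items by matching the values of different tests also comes from [15].

The constructions of [8] and the algorithms of [11] are non-adaptive, and the guarantees in [11] use order $K\ln N$ tests when $K=N^\alpha$. The tropical counting bound [11, Theorem 3.2] does apply to adaptive testing. For distinct levels it gives about $K/\alpha$ tests when $K=N^\alpha$, and about $K$ tests at constant prevalence.

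In the related cascaded model [9, 10], the tester orders each pool and is told the identity of its first defective, so $K$ adaptive tests suffice. In our problem the tester neither chooses the order nor sees the identity.

### 1.3 Our contributions

Suppose first that items are independently defective with probability $p=1-q\in(0,1)$ and have continuous levels. Theorem 4.1 shows that every zero-error adaptive algorithm satisfies

$$\mathbb E\,T\ \ge\ (1-q^2)N \tag{1}$$

for every $N$, where $T$ is the number of tests. It also shows that a simple algorithm, which we call SWEEP, attains this bound up to $O(N^{2/3}/q)$. SWEEP knows neither $p$ nor the distribution of the levels.

At $p=1/2$ the optimum is therefore $3/4$ of a test per item, where classical testing needs one. At $p=0.01$ it is $0.0199$, against a classical entropy bound of $0.0808$. Theorem 4.2 shows that (1) also holds for every distribution on finitely many levels, and is approached as ties become rare. In this sense distinct levels are the easiest case.

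We then turn to the combinatorial model of [11], with one item at each of the levels $1,\dots,K$. Theorems 5.1 and 6.1 show that the small-error threshold is

$$T^*=\begin{cases}2K-K^2/N&\text{if }K/N\to p\in(0,1),\\[2pt] \lceil 1/\alpha\rceil K&\text{if }K=N^{\alpha+o(1)},\ \alpha\in(0,1),\ 1/\alpha\notin\mathbb Z.\end{cases}$$

With $(1+\delta)T^*$ tests we succeed with probability tending to one, and with $(1-\delta)T^*$ tests every algorithm fails with probability tending to one. In the second regime, the answer is the counting bound with the number of tests per defective rounded up.

Section 2 sets out the model and Section 3 describes the algorithms. Section 4 treats independent levels. Sections 5 and 6 give the achievability and converse results for the combinatorial model.

## 2 Notation and tropical model

Item $i\in\{1,\dots,N\}$ has level $U_i\in(0,\infty]$, and is *defective* if $U_i<\infty$. A test of the pool $P$ has outcome $Y=\min_{i\in P}U_i$, and is *negative* if $Y=\infty$. Each pool may depend on the *history* of earlier pools and outcomes.

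An algorithm *succeeds* if it outputs $\mathbf U=(U_1,\dots,U_N)$, and is *zero-error* if it succeeds with probability one. In lower bounds we condition on any internal randomness, and so assume that the algorithm is deterministic. A *tie* is a pair of items with the same finite level.

**Definition 2.1.** We use the following priors.

1. In the *i.i.d. model*, the $U_i$ are independent and identically distributed, with $\mathbb P(U_i=\infty)=q\in(0,1)$. The levels are *continuous* if no finite value has positive probability.
2. In the *ranked model*, $\mathbf U$ is uniform among vectors in which each of $1,\dots,K$ occurs once and all other entries are $\infty$.

As in [11], write $\mu_i$ for the highest outcome so far of a test containing $i$, so that $U_i\ge\mu_i$. We set $\mu_i=0$ if $i$ is untested.

**Definition 2.2.** A finite level $v$ is *seen* if it has occurred as an outcome. Its *candidate set* is

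$$S_v=\{i:\mu_i=v\text{ and }i\text{ lies in every test with outcome }v\}.$$

This set is *open* if $|S_v|\ge2$. An item $i$ is *finished* if $\mu_i=\infty$ or $S_{\mu_i}=\{i\}$. It is *free* if $\mu_i<\infty$ and it lies in no candidate set.

Candidate sets are disjoint, and each item is either finished, free, or in an open set. A test of $P$ with outcome $Y$ changes them as follows:

- For seen $v<Y$, the set $S_v$ becomes $S_v\setminus P$.
- If $Y$ was already seen, then $S_Y$ becomes $S_Y\cap P$.
- If $Y$ is a new finite level, then $S_Y=\{i\in P:\mu_i<Y\}$, using the values of $\mu_i$ before the test.

Without ties, $S_v$ contains the unique item of level $v$, which we call the *owner* of $v$. A finished item then has $U_i=\mu_i$ and stays finished. The next lemma allows ties.

**Lemma 2.3.** *If every item is finished, then $U_i=\mu_i$ for all $i$.*

*Proof.* This is clear if $\mu_i=\infty$. If $\mu_i=v<\infty$, a test with outcome $v$ contains an item $j$ with $U_j=v$, and hence $\mu_j=v$. Both items are finished, so $\{i\}=S_v=\{j\}$. ∎

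## 3 Description of algorithms

Both algorithms place candidates for many seen levels in one pool, since the outcome tells us which level was responsible. Unfinished items are reused in later pools, as in the classical procedures of Sobel and Groll [13]. All unspecified choices are made by item number, so a run depends on the finite levels only through their order.

### 3.1 SWEEP

The *work list* consists of all free items, including the untested ones, and one member of each open set. It is updated after every test.

> **Algorithm 1: SWEEP, with width $w\ge2$.**
>
> **Phase 1.** While at least $w$ items are untested, test $w$ items from the work list. Include at least one untested item and, subject to this, as few untested items as possible.
>
> **Phase 2.** While the work list has at least $w$ items, test $w$ of them.
>
> **Phase 3.** Test the unfinished items individually, and output $(\mu_1,\dots,\mu_N)$.

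**Example 3.1.** Take $w=3$ and $\mathbf U=(\infty,27,31,\infty,22,\infty)$. The pool $\{1,2,3\}$ gives $S_{27}=\{1,2,3\}$, and then $\{1,4,5\}$ gives $S_{22}=\{4,5\}$. Phase 2 tests $\{1,4,6\}$. This is negative, so it finishes those three items and also item 5. Phase 3 tests items 2 and 3, making five tests in all.

**Lemma 3.2.** *If there are no ties, SWEEP finishes every item using at most $4N$ tests. Open sets have at most $w$ members, Phases 1 and 2 contain at most $N/w$ negative tests, and Phase 3 contains at most $w^2$ tests.*

*Proof.* A candidate set starts inside a pool and can only shrink. Each negative test in Phases 1 and 2 finishes $w$ new items.

If a seen level $v$ recurs in these phases, the pool contains exactly one member of $S_v$, which is then finished and never tested again. So there are at most $2N$ positive tests in these phases.

At the start of Phase 3 the work list has fewer than $w$ entries, each representing at most $w$ unfinished items. Individual tests finish them all, using at most $\min\{w^2,N\}$ tests. ∎

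### 3.2 Sparse SWEEP

When $K$ is small, candidate sets are too large to examine one member at a time. Given an integer $m\ge2$, put

$$\omega=\lceil2\ln N\rceil,\qquad M=\lceil\omega N/K\rceil,\qquad B=\lceil(2M)^{1/(m-1)}\rceil\ge2 .$$

Each free item forms a *piece*. Each open set, of size $k$ say, supplies one piece consisting of $\lceil k/B\rceil$ of its members.

> **Algorithm 2: Sparse SWEEP.**
>
> **Main loop.** Add pieces to an empty pool until it has at least $M$ items or no pieces remain. If the pool has fewer than $M$ items and there are fewer than $\omega B$ open sets, leave the loop. Otherwise test the pool and repeat.
>
> **Clean-up.** Test all the unfinished items together. If the outcome is finite, find the item attaining it by bisection, record its level, remove it and repeat. Stop at a negative outcome or when no items remain.

Without ties, this algorithm always recovers $\mathbf U$.

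## 4 Analysis for independent levels

Throughout this section $C$ denotes an absolute constant.

**Theorem 4.1.** *Consider the i.i.d. model with continuous levels. Every zero-error adaptive algorithm has $\mathbb E\,T\ge(1-q^2)N$. For $N\ge2$, SWEEP with $w=\lceil N^{1/3}\rceil$ is zero-error and has*

$$\mathbb E\,T\le(1-q^2)N+CN^{2/3}/q .$$

**Theorem 4.2.** *Consider the i.i.d. model with levels in $\{1,\dots,d,\infty\}$, and write $\kappa=\sum_{r=1}^d\mathbb P(U_i=r)^2$. Every zero-error adaptive algorithm has $\mathbb E\,T\ge(1-q^2)N$. Some zero-error algorithm has*

$$\mathbb E\,T\le\big(1-q^2+C\kappa^{1/7}/q\big)N+\kappa^{-3/7}.$$

**Remark 4.3.** With $d$ equally likely finite levels we have $\kappa\le1/d$. Hence, for every fixed $p\in(0,1)$, individual testing is suboptimal once $d$ and then $N$ are large enough. No analogue of Ungar's cutoff below 1 holds uniformly in $d$.

### 4.1 Proof outline

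We construct a potential $\Phi$ which starts at $(1-q^2)N$ and ends at zero. An exact calculation shows that each test lowers $\Phi$ by one on average, less three non-negative losses. This gives the lower bound. Phase 1 of SWEEP avoids two of the losses entirely and rarely incurs the third. It then remains to show that little work is left when Phase 1 ends.

For continuous levels, the map $u\mapsto-\ln\mathbb P(U_i>u)$ is almost surely invertible and order-preserving on the finite levels. We may therefore assume in Sections 4.2 and 4.3 that

$$U_i=\min\{E_i,\Lambda\},\qquad\Lambda=\ln(1/q),$$

where the $E_i$ are independent standard exponentials and $\Lambda$ plays the role of $\infty$.

### 4.2 A potential function

**Lemma 4.4.** *Given the history, the owners of the seen levels are independent and uniform on their candidate sets. Given also the owners, the other items are independent, and item $i$ has the law of $\min\{\mu_i+E_i,\Lambda\}$.*

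*Proof.* A vector without ties produces the history exactly when $U_i\ge\mu_i$ for all $i$ and each seen $v$ is the level of a member of $S_v$.

Fix the owners, and consider the density of this event with respect to Lebesgue measure on the seen levels. The owner of $v$ contributes a factor $e^{-v}$, and every other item contributes $\mathbb P(U_i\ge\mu_i)=e^{-\mu_i}$. The product is $\prod_ie^{-\mu_i}$, whichever owners were fixed. This proves the first claim. The second follows from the memoryless property. ∎

Write $k_v=|S_v|$ and $\phi(x)=e^{-x}-q^2e^x$. On $[0,\Lambda]$ we have

$$0\le\phi\le1,\qquad\phi(\Lambda)=0,\qquad|\phi'|\le2,\qquad\phi'-\phi=-2e^{-x}. \tag{2}$$

Define

$$\Phi=\sum_{i=1}^N\phi(\mu_i)+\sum_{v\text{ seen}}\left[\Big(1-\frac1{k_v}\Big)e^{-v}-\phi(v)\right].$$

A free item contributes $\phi(\mu_i)$. A candidate set and its members together contribute $(k_v-1)\phi(v)+(1-1/k_v)e^{-v}$. So finished items contribute nothing, and $\Phi$ lies between zero and the number of unfinished items. Writing $\Phi_t$ for the value after $t$ tests, we have $\Phi_0=(1-q^2)N$.

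Fix a history and the next pool $P$, with outcome $Y$. Put

$$a(x)=|\{i\in P:\mu_i<x\}|,\qquad j_v=|P\cap S_v|,\qquad G(x)=\mathbb P(Y\ge x).$$

Here and in the next lemma, probabilities are conditional on the history. Let

$$\gamma(j,k)=\begin{cases}0&j=0,\\(j-1)/k&1\le j<k,\\1&j=k.\end{cases}$$

**Lemma 4.5.** *The change $\Delta$ in $\Phi$ caused by the test satisfies*

$$\mathbb E\Delta=-1+q\,\mathbb P(Y=\Lambda)+\int_0^\Lambda e^{-x}G(x)\,\mathbb I\{a(x)=0\}\,dx+\sum_{v\text{ seen}}e^{-v}G(v)\,\gamma(j_v,k_v). \tag{3}$$

*Moreover $|\Delta|\le2H+1$ for a random variable $H\ge0$ with $\mathbb P(H\ge x)\le e^{-x}$.*

*Proof.* By Lemma 4.4, for $0<x\le\Lambda$,

$$G(x)=\exp\Big(-\int_0^xa(y)\,dy\Big)\prod_{v<x}\Big(1-\frac{j_v}{k_v}\Big). \tag{4}$$

So $Y$ has density $a(x)G(x)$ on the unseen levels, an atom $G(v)j_v/k_v$ at each seen $v$, and its remaining mass at $\Lambda$. The update rules in Section 2 give

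$$\Delta=\int_0^Ya(x)\phi'(x)\,dx+\sum_{v<Y}e^{-v}\Big(\frac1{k_v}-\frac1{k_v-j_v}\Big)+J, \tag{5}$$

where

$$J=\begin{cases}(1-1/a(Y))e^{-Y}-\phi(Y)&\text{if }Y<\Lambda\text{ is new},\\ e^{-Y}(1/k_Y-1/j_Y)&\text{if }Y\text{ was already seen},\\0&\text{if }Y=\Lambda.\end{cases}$$

Add the identity $1=\int_0^Ye^{-x}dx+e^{-Y}$ to (5) and take expectations. We collect three kinds of term.

First, the integrals and the new levels contribute an integral against $G(x)\,dx$. Where $a=a(x)\ge1$, the integrand is

$$a\phi'+e^{-x}+a\big((2-1/a)e^{-x}-\phi\big)=a(\phi'-\phi+2e^{-x})=0,$$

by (2). Where $a(x)=0$, it is $e^{-x}$.

Second, consider a seen level $v$, with $j=j_v$ and $k=k_v$. If $1\le j<k$, it contributes $e^{-v}G(v)$ times

$$\Big(1-\frac jk\Big)\Big(\frac1k-\frac1{k-j}\Big)+\frac jk\Big(1+\frac1k-\frac1j\Big)=\frac{j-1}k .$$

If $j=k$, only the second summand is present, and it equals 1. If $j=0$, there is no contribution.

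Third, a negative outcome contributes $e^{-\Lambda}=q$. This proves (3).

For the last claim, take $H=\int_0^Ya(x)\,dx+\sum_{v<Y}j_v/k_v$. Each summand in (5) has absolute value at most $j_v/k_v$, and $|J|\le1$, so $|\Delta|\le2H+1$. By (4), $G(Y)\le e^{-H}$. Finally, $\mathbb P(G(Y)\le s)\le s$ for any random variable $Y$ with $G(x)=\mathbb P(Y\ge x)$. ∎

By (3), a test loses nothing if it is certain to be positive, contains an untested item, avoids finished items, and takes at most one member of each open set.

### 4.3 Completing the proof

*Proof of Theorem 4.1.* For the lower bound, suppose $\mathbb E\,T<\infty$. When a zero-error algorithm stops, the conditional law of $\mathbf U$ is a point mass. By Lemma 4.4 every item is then finished, so $\Phi_T=0$. By (3),

$$\mathbb E\,\Phi_{\min\{t,T\}}\ge\Phi_0-\mathbb E\min\{t,T\}.$$

Since $0\le\Phi\le N$, letting $t\to\infty$ gives $\mathbb E\,T\ge\Phi_0$.

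For the upper bound, let $T_1,T_2,T_3$ be the lengths of the phases of SWEEP, and let $Z_t$ count the negative tests among the first $t$. In Phases 1 and 2, each $j_v$ is zero or satisfies $j_v=1<k_v$, so the sum in (3) vanishes.

*Phase 1.* Every pool contains an untested item, so $a(x)\ge1$ for all $x>0$, and the integral in (3) vanishes too. Hence

$$X_t=\Phi_t-\Phi_0+t-qZ_t,$$

stopped at $T_1\le N$, is a martingale. It follows that

$$\mathbb E\,T_1\le\Phi_0+q\,\mathbb EZ_{T_1}. \tag{6}$$

Its increments have second moment at most $\mathbb E(2H+2)^2\le20$. Doob's inequality therefore gives $\mathbb E\max_{t\le T_1}|X_t|\le9\sqrt N$.

*The work left after Phase 1.* Let $u_t$ be the number of untested items, and put $\Psi_t=\Phi_t-(1-q^2)u_t$. This is at most the number of tested, unfinished items.

Let $\tau$ be the last test of Phase 1 to use two or more untested items. It exists because the first test does so. Just before test $\tau$, the work list held at most $w-2$ tested items, each representing at most $w$ unfinished items. Thus $\Psi_\tau\le(w-2)w+w\le w^2$.

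Each later test of Phase 1 uses exactly one untested item. Consequently

$$\Psi_{T_1}-\Psi_\tau=X_{T_1}-X_\tau+q(Z_{T_1}-Z_\tau)-q^2(T_1-\tau)\le2\max_{t\le T_1}|X_t|+\frac Nw .$$

Since $u_{T_1}<w$, we obtain

$$\mathbb E\,\Phi_{T_1}\le w^2+w+N/w+18\sqrt N. \tag{7}$$

*Phases 2 and 3.* The integral in (3) is at most $1-q$, so each test of Phase 2 has $\mathbb E\Delta\le-q+q\,\mathbb P(Y=\Lambda)$. Since $\Phi\ge0$,

$$\mathbb E\,T_2\le\mathbb E\,\Phi_{T_1}/q+\mathbb E(Z_{T_1+T_2}-Z_{T_1}). \tag{8}$$

Lemma 3.2 gives $Z_{T_1+T_2}\le N/w$ and $T_3\le w^2$. Combining these with (6)–(8),

$$\mathbb E\,T\le(1-q^2)N+\frac Nw+w^2+\frac{w^2+w+N/w+18\sqrt N}{q}.$$

Taking $w=\lceil N^{1/3}\rceil$ completes the proof. ∎

### 4.4 Finitely many levels

*Proof of Theorem 4.2.* Write $U_i=f(W_i)$, where the $W_i$ are i.i.d. continuous levels, $f$ is non-decreasing, and $U_i=\infty$ exactly when $W_i=\infty$. Applying $f$ to the outcome of a test on $\mathbf W$ gives its outcome on $\mathbf U$. So any algorithm for $\mathbf U$ can be run using tests on $\mathbf W$.

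When a zero-error algorithm for $\mathbf U$ stops, each defective $i$ must have appeared in a test whose other items all have levels above $U_i$. Otherwise, changing $U_i$ to $\infty$ would give a second vector of positive probability with the same history. Knowing $\mathbf U$, we can identify such a test, and its outcome on $\mathbf W$ is $W_i$. We therefore recover $\mathbf W$ with no further tests, and the lower bound follows from Theorem 4.1.

For the upper bound, divide the items into blocks of size $\ell=\lceil\kappa^{-3/7}\rceil\ge2$, and test the fewer than $\ell$ left-over items individually. On each block, run SWEEP with width $\lceil\ell^{1/3}\rceil$ for at most $4\ell$ tests. If some item of the block is then unfinished, test the whole block individually. This is zero-error by Lemma 2.3.

A block contains a tie with probability at most $\ell^2\kappa$, and never costs more than $5\ell$ tests. Without a tie, the run is the same as the run on $\mathbf W$. By Theorem 4.1, the expected cost per item in a block is at most

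$$1-q^2+C\ell^{-1/3}/q+5\ell^2\kappa .$$

The choice of $\ell$ gives the result, after increasing $C$. ∎

## 5 Analysis for the ranked model: achievability

We consider two regimes as $N\to\infty$.

- **Linear:** $K/N\to p\in(0,1)$. Put $T^*=(2p-p^2)N$.
- **Sublinear:** $K\ge N^\beta$ and $K^{m-1}=o(N)$, for a fixed integer $m\ge2$ and fixed $\beta>1/m$. Put $T^*=mK$.

The second includes $K=N^{\alpha+o(1)}$ for $\alpha\in(0,1)$ with $1/\alpha$ not an integer, taking $m=\lceil1/\alpha\rceil$.

**Theorem 5.1.** *Consider the ranked model in either regime, and fix $\delta>0$. There is a zero-error adaptive algorithm which uses at most $(1+\delta)T^*$ tests with probability tending to one. In the linear regime, its pool sizes and its number of stages of parallel tests can be bounded in terms of $p$ and $\delta$ alone.*

**Remark 5.2.** The algorithms depend only on the order of the levels. After a random relabelling of the items, the theorem therefore applies to every fixed vector with $K$ distinct finite levels, even if their values are unknown.

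### 5.1 The linear regime

*Proof of Theorem 5.1 in the linear regime.* Let $q=1-p$, and choose a constant $\ell\ge2$ with $C\ell^{-1/3}/q<\delta(1-q^2)/2$. Run SWEEP with width $\lceil\ell^{1/3}\rceil$ in parallel on blocks of $\ell$ items, and test the left-over items individually. This takes at most $4\ell$ stages.

Consider first the continuous i.i.d. model with prevalence $K/N$. The costs of the blocks are independent and lie in $[0,4\ell]$. By Theorem 4.1, the expected total is at most $(1+\delta/2)T^*+o(N)$. Hoeffding's inequality [6] shows that the total exceeds $(1+\delta)T^*$ with probability $e^{-\Omega(N)}$.

There are exactly $K$ defectives with probability at least $1/(N+1)$, because $K$ is a mode of this binomial distribution. Conditional on that event, the ranks of the levels follow the ranked model. So the probability of exceeding $(1+\delta)T^*$ in the ranked model is at most $(N+1)e^{-\Omega(N)}$. ∎

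### 5.2 One search for each level

The following description is used both for the sublinear regime and for the converse. Put $N_r=N-r+1$. Given a history, a next pool $P$, and a level $1\le r\le K$, define

$$(k_r,j_r)=\begin{cases}\big(|S_r|,\ |P\cap S_r|\big)&\text{if }r\text{ is seen},\\[2pt]\big(|\{i:\mu_i<r\}|-(r-1),\ |\{i\in P:\mu_i<r\}|\big)&\text{otherwise.}\end{cases}$$

Initially $k_r=N_r$.

**Lemma 5.3.** *In the ranked model, the following hold after any history of positive probability.*

1. *Each $k_r$ is at least 1. If $r$ is unseen, $k_r$ is at most the number of unfinished items.*
2. *Given the history and $Y\ge r$, the probability that $Y=r$ is $j_r/k_r$.*
3. *The outcome $Y$ changes $k_r$ to $k_r-j_r$ if $r<Y$, changes it to $j_r$ if $r=Y$, and leaves it unchanged if $r>Y$.*

*Proof.* Build a vector consistent with the history by choosing the owners of $1,\dots,K$ in order. For seen $r$ the options are the members of $S_r$. None of these has been chosen earlier, since they have $\mu_i=r$. For unseen $r$ the options are the items with $\mu_i<r$, apart from the $r-1$ earlier owners, all of which have $\mu_i<r$.

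Thus there are $k_r$ options whatever the earlier choices were. For unseen $r$, all of them are unfinished. This proves part 1.

The conditional law of $\mathbf U$ is uniform on the consistent vectors, so each successive choice is uniform. If $Y\ge r$, the earlier owners lie outside $P$, and exactly $j_r$ options for $r$ lie in $P$. This proves part 2.

Part 3 follows from the update rules of Section 2, since the test replaces $\mu_i$ by $\max\{\mu_i,Y\}$ for each $i\in P$. ∎

We may therefore view a test as tossing coins $1,2,\dots,K$ in order until one shows heads, where coin $r$ has heads probability $j_r/k_r$. The test is negative if all show tails. By part 3, at any time

$$\pi_r:=k_r/N_r \tag{9}$$

is the product of the probabilities of all the results that coin $r$ has shown so far.

### 5.3 The sublinear regime

*Proof of Theorem 5.1 in the sublinear regime.* We use Sparse SWEEP and count three kinds of test.

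*Positive tests in the main loop.* By induction, every pool and every open set has at most $2M$ items. Indeed, each piece then has at most $M$ items, and a piece is added only to a pool of fewer than $M$.

Each recurrence of a level $r$ replaces $|S_r|=k$ by $\lceil k/B\rceil$, and other tests cannot increase it. After $h$ tests with outcome $r$ we therefore have $|S_r|\le\lceil2M/B^{h-1}\rceil$, which equals 1 for $h=m$. A finished owner is not tested again, so there are at most $mK$ positive tests.

*Negative tests in the main loop.* At most $N/M\le K/\omega$ negative tests have $M$ or more items, since each finishes all its items.

A smaller pool contains pieces from at least $\omega B$ open sets. By Lemma 5.3, it is negative with conditional probability at most $(1-1/B)^{\omega B}\le N^{-2}$. The loop has at most $mK+N$ tests, because every negative test finishes an item. So with probability $1-O(1/N)$, no smaller pool is negative.

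*The clean-up.* When the loop ends, there are fewer than $\omega B$ open sets. The pieces contain fewer than $M$ items in total, so at most $BM$ items are unfinished. Hence each unseen level has $k_r\le BM$.

The process $\mathbb I\{r\text{ unseen}\}/k_r$ is a supermartingale. While $r$ is unseen, a toss of coin $r$ multiplies it by $k_r/(k_r-j_r)$ with probability $1-j_r/k_r$, and otherwise makes it zero. It follows that $r$ is unseen at the end of the loop with probability at most $BM/N_r$.

The expected number of unfinished defectives is therefore at most

$$\omega B+\frac{KBM}{N-K}=O(\omega B).$$

Each costs at most $1+\lceil\log_2N\rceil$ tests. So the clean-up has expected cost

$$O(\omega B\ln N)\le N^{(1-\beta)/(m-1)+o(1)}.$$

This is $o(K)$, because $\beta>1/m$. By Markov's inequality, the total number of tests is at most $(m+o(1))K$ with probability tending to one. ∎

## 6 Converse results

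**Theorem 6.1.** *Consider the ranked model in either regime of Section 5, and fix $\delta\in(0,1)$. Every adaptive algorithm using at most $(1-\delta)T^*$ tests has success probability tending to zero.*

The linear case follows from a bound which holds for all sizes.

**Theorem 6.2.** *In the ranked model, let $1\le K\le N$ and $x>0$. If an adaptive algorithm uses at most*

$$K\Big(2-\frac{K+1}{N+1}\Big)-2(1+\ln K)-x$$

*tests, then $\mathbb P(\mathrm{suc})\le2K\exp(-x^2/(2K))$.*

### 6.1 A counting bound for each level

A search for one item using $n$ binary questions, with at most $b$ positive answers, can distinguish at most $\binom n{\le b}=\sum_{i\le b}\binom ni$ possibilities. This is the familiar egg-dropping count; see [4] for group testing with few positive answers. We show that it applies to all levels simultaneously, even though their searches share tests.

For a complete run, let $n_r$ count the tests with outcome at least $r$, and let $b_r$ count those with outcome exactly $r$. Thus coin $r$ is tossed $n_r$ times and shows heads $b_r$ times.

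**Lemma 6.3.** *Fix an integer $b\ge0$ and numbers $\bar n_r\ge0$, and put*

$$A_r=\{n_r\le\bar n_r,\ b_r\le b\},\qquad\rho_r=\min\Big\{1,\ \frac1{N_r}\binom{\lfloor\bar n_r\rfloor}{\le b}\Big\}.$$

*Then, for every $I\subseteq\{1,\dots,K\}$,*

$$\mathbb P\Big(\mathrm{suc}\cap\bigcap_{r\in I}A_r\Big)\le\prod_{r\in I}\rho_r .$$

*Proof.* We may remove from $I$ any $r$ with $\rho_r=1$. For each $r\in I$, fix a word $z_r$ of $\lfloor\bar n_r\rfloor$ coin results, with at most $b$ heads. Let $\mathcal H(z)$ consist of the complete histories of positive probability in which, for each $r\in I$, the results of coin $r$ form a prefix of $z_r$.

Run the algorithm with the coins in $I$ forced to follow their words, and with the other coins tossed as usual. Abandon the run if a word is overrun or a forced result is impossible. By (9), this experiment produces each $h\in\mathcal H(z)$ with probability $\prod_{r\notin I}\pi_r(h)$. Hence

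$$\sum_{h\in\mathcal H(z)}\prod_{r\notin I}\pi_r(h)\le1. \tag{10}$$

For each complete history $h$, the algorithm is correct on at most one vector. Since every $k_r\ge1$, the prior probability of this vector is

$$\prod_{r=1}^K\frac1{N_r}\le\prod_{r\in I}\frac1{N_r}\prod_{r\notin I}\pi_r(h).$$

By (10), the probability of succeeding with a history in $\mathcal H(z)$ is at most $\prod_{r\in I}N_r^{-1}$. Every history in $\bigcap_{r\in I}A_r$ belongs to some $\mathcal H(z)$, as we see by padding its coin results with tails. Summing over $z$ proves the lemma. ∎

### 6.2 Completing the proofs

*Proof of Theorem 6.2.* Put $D=N-K$ and

$$\bar n_r=N_r-\frac{D(D+1)}{N_r+1},\qquad1\le r\le K+1 .$$

These numbers are non-negative, and direct calculation gives

$$\bar n_1=K\Big(2-\frac{K+1}{N+1}\Big),\qquad\bar n_{K+1}=0,\qquad\bar n_r-\bar n_{r+1}=2-\frac{\bar n_r}{N_r}. \tag{11}$$

For $b\in\{0,1\}$, let $A_r^b$ and $\rho_r^b$ be as in Lemma 6.3. Then $\rho_r^0+\rho_r^1\le(\bar n_r+2)/N_r$. Define

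$$R_s^b=\sum_{r\le s}\big(\mathbb I\{A_r^b\}-\rho_r^b\big),\qquad1\le s\le K.$$

We bound these sums by the product expansion of Panconesi and Srinivasan [12]. For $\lambda>0$, expanding the product and applying Lemma 6.3 to each term gives

$$\mathbb E\Big[\mathbb I\{\mathrm{suc}\}\prod_{r\le s}\big(1+(e^\lambda-1)\mathbb I\{A_r^b\}\big)\Big]\le\prod_{r\le s}\big(1+(e^\lambda-1)\rho_r^b\big).$$

By Hoeffding's lemma [6], the right side is at most $\exp(\lambda\sum_{r\le s}\rho_r^b+\lambda^2K/8)$. Taking $\lambda=2x/K$ yields

$$\mathbb P(\mathrm{suc},\ R_s^b\ge x/2)\le\exp(-x^2/(2K)). \tag{12}$$

It remains to show that every run has some $R_s^b\ge x/2$. The number of tests is $n_1\le\bar n_1$. Let $s\le K$ be maximal such that $n_r\le\bar n_r$ for all $r\le s$. Then $n_{s+1}\ge\bar n_{s+1}$, either by maximality or because $\bar n_{K+1}=0$.

For $r\le s$ we have $b_r\ge2-\mathbb I\{A_r^0\}-\mathbb I\{A_r^1\}$. Using (11) and $\sum_{r\le K}1/N_r\le1+\ln K$, we obtain

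$$\begin{aligned}\bar n_{s+1}\le n_1-\sum_{r\le s}b_r&\le n_1-\sum_{r\le s}\Big(2-\frac{\bar n_r}{N_r}\Big)+2(1+\ln K)+R_s^0+R_s^1\\&=\bar n_{s+1}+\big(n_1-\bar n_1+2(1+\ln K)\big)+R_s^0+R_s^1 .\end{aligned}$$

The bracket is at most $-x$ by hypothesis, so $R_s^0+R_s^1\ge x$. A union bound over the $2K$ pairs $(s,b)$ in (12) completes the proof. ∎

*Proof of Theorem 6.1.* In the linear regime, apply Theorem 6.2 with $x=\delta T^*/2$, which is permitted for large $N$.

In the sublinear regime we have $\sum_rb_r\le(1-\delta)mK$. So at least $\delta K$ levels have $b_r\le m-1$. Apply Lemma 6.3 with $b=m-1$ and $\bar n_r=mK$. Then

$$\rho_r\le\rho:=\frac{(mK+1)^{m-1}}{N-K}\to0 .$$

A union bound over the sets of $\lceil\delta K\rceil$ levels gives $\mathbb P(\mathrm{suc})\le2^K\rho^{\delta K}\to0$. ∎

## 7 Discussion

We have found the leading-order cost of noiseless adaptive tropical testing without ties or delays, at every constant prevalence in $(0,1)$ and for $K=N^{\alpha+o(1)}$ with $1/\alpha$ not an integer. At constant prevalence, each defective needs one test to reveal its level. Locating it costs one more test, unless it is found by elimination. At the optimum this second test is saved for a proportion $p$ of the defectives, which explains the formula $K(2-p)$.

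Several questions remain open. When $K$ is of order $N^{1/m}$, our results do not determine how the cost per defective passes from $m+1$ to $m$. We have not tried to optimise the error term $N^{2/3}$ in Theorem 4.1. The exponent $1/7$ in Theorem 4.2 comes from a crude treatment of ties, and that bound gives no practical guarantee for the few dozen values reported by a PCR machine. It would be useful to find the true rate of convergence in $d$, and to learn how much of the gain survives when outcomes can be matched only approximately.
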